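# The Critical Load for Flow-Maximization Scheduling in Fluid Models of n×n Input-Queued Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Squillante and Suk proposed a policy for the fluid model of an $n\times n$ input-queued switch that solves a flow maximization problem at each state, and stated that it minimizes the discounted linear holding cost. We show that this statement fails for $2\times2$ switches at every positive load, and we determine what holds in its place.

Let $\rho<1$ bound the constant arrival rate at every port, and let $\rho_*=2\sqrt2-2\approx0.828$. If $\rho<\rho_*$, the policy costs at most $2(1-\rho/\rho_*)^{-2}$ times the optimum, for every switch size, positive cost vector, initial state and discount rate. In the worst case this bound is attained up to an absolute constant, however ties are broken. If $\rho\ge\rho_*$, no bound independent of $n$ exists, and if $\rho>\rho_*$, the worst-case ratio grows at least as a positive power of $n$.

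A simple modification of the policy is within a factor $2/(1-\rho)$ of optimal for all discount rates at once. On some $2\times2$ instances, no single policy achieves a factor below $(1-\rho)^{-1/3}/20$ for all discount rates.

## 1 Introduction

The input-queued switch is a standard model of routers and data center fabrics, and a basic example of scheduling under matching constraints. Its throughput is well understood: max-weight scheduling is stable throughout the capacity region [13, 16], and any maximal matching rule is stable at load below $1/2$ [6]. Delay is harder to analyze. Exact results mostly concern heavy traffic [12] or the $2\times2$ switch [10]. At the fluid level, Shah and Wischik [15] bound the total backlog of max-weight policies relative to the optimum in completely loaded networks.

Lu, Squillante and Suk [11] studied the fluid model of an $n\times n$ switch under a general discounted linear cost. Their Algorithm 4 chooses, at each state, service rates that reduce the holding cost as fast as possible. Their main theorem [11, Theorem 3.8] asserts that this policy is optimal for all arrival rates in the capacity region.

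Myopic policies of this kind were studied for multiclass fluid networks by Chen and Yao [5], and they need not be optimal in general networks [2, 14]. For one given objective, fluid control problems can instead be approached through continuous linear programming, exactly [17] or approximately by discretizing time [8]. Those methods plan the whole trajectory and do not say how good the myopic rule is. The closest guarantee known to us for a greedy rule in a switch is that of Dinitz and Moseley [7]. It concerns highest-density-first scheduling, allows adversarial arrivals, and gives the algorithm more than twice the speed of the optimum.

In this paper, we show that the main theorem of [11] is false and replace it with a sharp guarantee. The policy is within a constant factor of optimal, uniformly over switch sizes, costs and initial states, if and only if the load bound $\rho$ is below
$$\rho_*=2\sqrt2-2 .$$
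Below this critical load, the worst-case factor is $\Theta((\rho_*-\rho)^{-2})$. The upper bound uses no speedup and holds over every time horizon. The lower bounds hold for every tie-breaking rule. To our knowledge, neither the threshold nor a valid cost guarantee for this policy in general switches was known.

We also show that the optimality claim holds for all data on a given set of queues only in the classical setting of the $c\mu$-rule. Finally, the policy of [11] does not depend on the discount rate, so we bound from above and below what any such policy can achieve. These last bounds do not match, and we do not construct an exactly optimal policy.

Our upper bound is a dual-fitting argument in the spirit of [1]. Its main ingredient is a multiplier built from the distribution over time of each port's shadow price. The constant comes from a quadratic inequality of the type used for greedy load balancing [3]. Our lower bound uses a cascade of starvation periods, an idea familiar from unstable priority networks [9], although here the system is stable.

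Section 2 describes the model and the policy. Section 3 states our results, and Section 4 proves them. Section 5 gives numerical examples, and Section 6 concludes.

## 2 Mathematical Models

This section fixes notation, recalls the control problem of [11], and records the properties of flow maximization that we need.

### 2.1 Technical Preliminaries

The switch has $n$ input ports and $n$ output ports, and $\mathbb V$ is the set of all $2n$ ports. There is a queue $e=(i,j)$ for each input $i$ and output $j$, and $\mathbb J$ is the set of queues. We write $e\ni v$ if $v$ is one of the two ports of $e$. For $x\in\mathbb R^{\mathbb J}$, let $x[v]=\sum_{e\ni v}x(e)$.

A *basic schedule* is the indicator vector of a matching. By the Birkhoff–von Neumann theorem, the convex hull of the basic schedules is
$$\mathbb S=\{z\in\mathbb R_+^{\mathbb J}: z[v]\le1\text{ for all }v\in\mathbb V\}.$$

### 2.2 Fluid Model Optimal Control Problems

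An *instance* consists of $n$, arrival rates $\lambda\ge0$, strictly positive costs $c$, and a nonzero initial state $q_0\ge0$. Its *load* is $\max_v\lambda[v]$, which we always assume to be less than $1$. An *admissible policy* is a measurable function $t\mapsto z_t\in\mathbb S$ such that
$$q_t=q_0+\lambda t-\int_0^t z_s\,ds\ \ge 0\qquad\text{for all }t\ge0 .$$
This is the model of [11], with $z_t$ in place of their $\mu_tA$. For a horizon $H>0$ and a discount rate $\beta\ge0$, define
$$C_H(z)=\int_0^H c\cdot q_t\,dt,\qquad J_\beta(z)=\int_0^\infty e^{-\beta t}\,c\cdot q_t\,dt,\qquad J_\beta^*=\inf_z J_\beta(z).$$
We have
$$J_\beta(z)=\int_0^\infty\beta e^{-\beta H}C_H(z)\,dH\quad(\beta>0),\qquad J_0(z)=\lim_{H\to\infty}C_H(z).\tag{1}$$
A comparison of two policies over all horizons therefore extends to all discount rates.

### 2.3 Flow Maximization

The *flow maximization problem* at state $q$ is
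$$\max\ c\cdot z\quad\text{s.t.}\quad z\in\mathbb S,\qquad z(e)\le\lambda(e)\ \text{ whenever }q(e)=0.\tag{$P_q$}$$

**Definition 2.1.** An admissible policy is *greedy* if $z_t$ is optimal for $(P_{q_t})$ for almost every $t$. For a given $\beta$, an instance *has gap $R$* if every greedy policy $z$ satisfies $J_\beta(z)\ge R\,J^*_\beta$.

The next proposition connects this definition with [11] and collects our basic tools.

**Proposition 2.2.**

(i) Greedy policies exist, and every policy produced by Algorithm 4 of [11] is greedy.

(ii) If $z$ is greedy and $t\ge0$, then $h^{-1}\int_t^{t+h}z_s\,ds$ is optimal for $(P_{q_t})$ for all sufficiently small $h>0$.

(iii) If $z$ is greedy, there are measurable *prices* $u_t\in\mathbb R_+^{\mathbb V}$, taking finitely many values, such that for almost every $t$, every port $v$ and every queue $e=(i,j)$:

- **(D1)** $u_t(v)>0$ implies $z_t[v]=1$;
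- **(D2)** $u_t(i)+u_t(j)>c(e)$ implies $z_t(e)=0$;
- **(D3)** $u_t(i)+u_t(j)<c(e)$ implies $q_t(e)=0$ and $z_t(e)=\lambda(e)$.

(iv) Suppose that $J_0^*\le Y$ and that, for some fixed $H$, every greedy policy has $C_H\ge X$. Then for any $\beta\ge0$ and $R<X/Y$, multiplying $q_0$ by a small enough positive constant gives an instance with gap $R$.

## 3 Performance of Flow-Maximization Control

We first give the counterexample and then identify the critical load. After that we consider a modified algorithm and the $c\mu$-rule.

### 3.1 Failure of Exact Optimality

**Proposition 3.1.** Let $\rho\in(0,1)$, $\beta\ge0$ and $R<1+\frac{\rho^3}{8(1-\rho)}$. Then some $2\times2$ instance of load $\rho$ has gap $R$.

*Remark.* This contradicts [11, Theorem 3.8]. The proof given there applies a sufficient condition [11, Proposition 2.4] that requires a continuous costate. The costate used is defined separately between consecutive updates and tends to zero at the right end of each such interval, so it is in general discontinuous.

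### 3.2 Critical Load

For $0\le\rho<\rho_*$, write $\delta=1-\rho/\rho_*$. Our main result consists of the following two theorems.

**Theorem 3.2.** Consider any instance of load at most $\rho<\rho_*$. For every greedy policy $z$, every admissible policy $z'$ and every $H>0$,
$$C_H(z)\le\Big(2+\frac{2\rho}{\delta^2}\Big)C_H(z').$$
In particular, $J_\beta(z)\le 2\delta^{-2}J_\beta^*$ for every $\beta\ge0$.

**Theorem 3.3.** Fix $\beta\ge0$.

(i) For every $\rho\in[0,\rho_*)$, some instance of load at most $\rho$ has gap $1/(1000\,\delta^2)$.

(ii) For every $\rho\in(\rho_*,1)$ there is $\omega(\rho)>0$ such that, for all large $n$, some $n\times n$ instance of load at most $\rho$ has gap $n^{\omega(\rho)}$. One can take $\omega(\rho)\to1$ as $\rho\to1$.

Letting $\rho\uparrow\rho_*$ in part (i) covers the critical load itself, and we obtain the following.

**Corollary 3.4.** Fix $\beta\ge0$ and any rule that selects a greedy policy for each instance. The supremum of $J_\beta/J_\beta^*$ over instances of all sizes with load at most $\rho$ is finite if and only if $\rho<2\sqrt2-2$. In that case it lies between $\delta^{-2}/1000$ and $2\delta^{-2}$.

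### 3.3 A Control Algorithm for All Loads

The losses in Theorem 3.3 arise because flow maximization lets queues grow. Reserving capacity for the arrivals prevents this.

> **Algorithm 1** (for load at most $\rho<1$)
> 1. Find a basic schedule $s$ that maximizes $c\cdot s$ among those using only nonempty queues.
> 2. Serve at rates $\lambda+(1-\rho)s$ until another queue empties.
> 3. If the state is nonzero, return to Step 1. Otherwise serve at rates $\lambda$ from then on.

**Theorem 3.5.** Let $\rho\in(0,1)$.

(i) On every instance of load at most $\rho$, Algorithm 1 computes at most $n^2$ matchings, and its policy satisfies $J_\beta\le\frac{2}{1-\rho}J^*_\beta$ for all $\beta\ge0$.

(ii) There is a $2\times2$ instance of load $\rho$ in which every admissible policy $z$ satisfies
$$\sup_{\beta>0}\frac{J_\beta(z)}{J^*_\beta}\ge\frac1{20}(1-\rho)^{-1/3}.$$

Part (i) follows from the case $\rho=0$ of Theorem 3.2, whose factor $2$ parallels the classical bound for minimum sum edge coloring [4]. Part (ii) shows that, at loads near $1$, the theorem of [11] cannot be repaired by any other algorithm that ignores $\beta$.

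### 3.4 Relationship with the $c\mu$-Rule

We view a set of queues as a bipartite graph on the ports.

**Proposition 3.6.** Fix $\rho\in(0,1)$, $\beta\ge0$ and $\mathbb G\subseteq\mathbb J$. Greedy policies are optimal in all instances of load at most $\rho$ whose $\lambda$ and $q_0$ vanish outside $\mathbb G$ if and only if every component of $\mathbb G$ is a star.

In that case the switch is a collection of independent single servers, and flow maximization is the $c\mu$-rule.

## 4 Proofs of Main Results

### 4.1 Proof of Proposition 2.2

(i) Suppose that an optimal solution $z$ of $(P_q)$ is applied from state $q$. Until a nonempty queue empties, the only constraints that disappear are slack at $z$, and none is added. Hence $z$ remains optimal during that time.

At an update with state $q$, Algorithm 4 of [11] finds a threshold $\tau$ and an optimal solution $\nu$, of total mass one, of the following problem over basic schedules $s$ with $c\cdot s\ge\tau$:
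$$\max\sum_s(c\cdot s-\tau)\nu(s)\quad\text{s.t.}\quad\nu\ge0,\qquad\sum_s\nu(s)s(e)\le\lambda(e)\ \text{ whenever }q(e)=0 .$$
It applies $z=\sum_s\nu(s)s$ until a nonempty queue empties. Write any feasible solution of $(P_q)$ as a convex combination $z'=\sum_s\mu(s)s$. The restriction of $\mu$ to $\{s:c\cdot s\ge\tau\}$ is feasible above, so
$$c\cdot z'-\tau\le\sum_{s:\,c\cdot s\ge\tau}(c\cdot s-\tau)\mu(s)\le c\cdot z-\tau .$$
Thus $z$ is optimal for $(P_q)$, and the policy is greedy.

For existence, let $q\ne0$. The value of $(P_q)$ then exceeds $c\cdot\lambda$, so by compactness there is a largest $h>0$ such that $q'=q+h(\lambda-z)\ge0$ for some optimal $z$. Apply this $z$ for time $h$. The value of $(P_{q'})$ is strictly smaller than that of $(P_q)$, since otherwise continuing briefly from $q'$ and averaging the rates would give a larger $h$. Only finitely many values occur, so we reach $q=0$ in finitely many steps. There $z=\lambda$ is optimal.

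(ii) For $s$ near $t$, every queue that is empty at time $s$ is empty at time $t$. Hence $c\cdot z_s$ is at least the value of $(P_{q_t})$ for almost all such $s$. The average rate is feasible for $(P_{q_t})$ because $q_{t+h}\ge0$, so it is optimal.

(iii) The dual of $(P_q)$ has variables $u(v)\ge0$ and $\zeta(e)\ge0$, with $\zeta(e)=0$ for nonempty queues, and constraints $u(i)+u(j)+\zeta(e)\ge c(e)$. Fix one optimal dual solution for each possible set of empty queues. Conditions (D1)–(D3) follow from dual feasibility and complementary slackness.

(iv) Multiplying both $q_0$ and time by $\vartheta>0$ is a bijection on admissible policies. It preserves greediness and multiplies undiscounted costs by $\vartheta^2$. In the scaled instance, $J^*_\beta\le\vartheta^2Y$, and every greedy policy has $J_\beta\ge e^{-\beta\vartheta H}\vartheta^2X$. Take $\vartheta$ small. ∎

### 4.2 Proof of Proposition 3.1

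Let $\lambda(1,1)=\lambda(1,2)=\rho/2$ and $q_0(2,2)=1$, with all other entries of $\lambda$ and $q_0$ zero. Let $c(2,2)=1+\xi$ with $\xi\in(0,1)$, and let the other costs be $1$.

While $q(2,2)>0$ and $q(1,1)=0$, the unique optimal solution of $(P_q)$ has $z(1,1)=\rho/2$, $z(2,2)=1$ and no other service. By Proposition 2.2(ii), every greedy policy uses it on $[0,1]$. Hence $q_1(1,2)=\rho/2$. Afterwards, the backlog at input $1$ falls at rate at most $1-\rho$. With $H=1+\frac{\rho}{2(1-\rho)}$, we obtain
$$C_H\ge\frac{1+\xi}2+\frac\rho4+\frac{\rho^2}{8(1-\rho)}.\tag{2}$$

Serving $(1,1)$ and $(1,2)$ at their arrival rates, and $(2,2)$ at rate $1-\rho/2$ until it empties, shows that $J_0^*\le(1+\xi)/(2-\rho)$. As $\xi\to0$, the ratio of the two bounds tends to $1+\frac{\rho^3}{8(1-\rho)}$. Now apply Proposition 2.2(iv). ∎

*Remark.* Zero arrival rates are not essential. If $\lambda(2,1)=\lambda(2,2)=\sigma$ is small, the unique solution becomes $z(1,1)=\rho/2$, $z(1,2)=z(2,1)=\sigma$, $z(2,2)=1-\sigma$, and both bounds change by $O(\sigma)$.

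### 4.3 Proof of Theorem 3.2

Fix $H$ and the prices of Proposition 2.2(iii). With $|\cdot|$ denoting Lebesgue measure, define for each port $v$
$$T_v(\theta)=|\{t\in[0,H]:u_t(v)>\theta\}|,\qquad F_v(x)=\int_0^xT_v(\theta)\,d\theta,\qquad A_v=\int_0^\infty T_v(\theta)^2\,d\theta .$$
Let $A=\sum_vA_v$, which is finite. Since $\min(a,a')=\int_0^\infty\mathbf 1\{a>\theta\}\mathbf 1\{a'>\theta\}\,d\theta$ for $a,a'\ge0$, we have
$$\int_0^H\min(x,u_t(v))\,dt=F_v(x),\qquad\int_0^H\!\!\int_0^H\min(u_t(v),u_s(v'))\,ds\,dt=\int_0^\infty T_vT_{v'}\,d\theta.\tag{3}$$
In particular, $\int_0^HF_v(u_t(v))\,dt=A_v$.

The first lemma bounds the greedy cost in terms of $A$ and the initial state. The second bounds $A$ in terms of the initial state. The third charges the initial-state terms to an arbitrary policy.

**Lemma 4.1.**
$$C_H(z)\le\sum_{e=(i,j)}q_0(e)\big[F_i(c(e))+F_j(c(e))\big]+\Big(\rho-\frac12\Big)A.$$

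*Proof.* For $e=(i,j)$, let $w_s(e)=\min(c(e),\,u_s(i)+u_s(j))$. By (D3), $c\cdot q_s=w_s\cdot q_s$ for almost every $s$. Hence
$$C_H(z)=\int_0^Hw_s\cdot q_0\,ds+\iint_{0<t<s<H}w_s\cdot(\lambda-z_t)\,dt\,ds .$$
By (3), the first term is at most the sum in the statement.

For the second term, fix $t<s$ with (D1)–(D3) valid at $t$, and let $m(v)=\min(u_t(v),u_s(v))$. By (D1),
$$\sum_{e=(i,j)}(m(i)+m(j))(\lambda(e)-z_t(e))=\sum_vm(v)(\lambda[v]-z_t[v])\le-(1-\rho)\sum_vm(v).\tag{4}$$
We claim that for each $e=(i,j)$,
$$\big(w_s(e)-m(i)-m(j)\big)\big(\lambda(e)-z_t(e)\big)\le\lambda(e)\big[\min(u_t(i),u_s(j))+\min(u_t(j),u_s(i))\big].\tag{5}$$
If $u_t(i)+u_t(j)<c(e)$, the left side is zero by (D3). Suppose instead that $u_t(i)+u_t(j)\ge c(e)$. If $z_t(e)>0$, this is an equality by (D2), and so $m(i)+m(j)\le w_s(e)$. Whether or not $z_t(e)>0$, the left side of (5) is therefore at most $\lambda(e)(w_s(e)-m(i)-m(j))$. The minimum of nonnegative numbers is subadditive in each argument, so
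$$w_s(e)\le\min\big(u_t(i)+u_t(j),\,u_s(i)+u_s(j)\big)\le m(i)+m(j)+\min(u_t(i),u_s(j))+\min(u_t(j),u_s(i)).$$
This proves (5).

Now integrate over $t<s$ and use (3). The right side of (4) integrates to $-(1-\rho)A/2$. The right side of (5) integrates to $\lambda(e)\int T_iT_j\le\lambda(e)(A_i+A_j)/2$, and these terms sum to at most $\rho A/2$. ∎

The critical load enters through the next lemma. For $e=(i,j)$, define
$$M(e)=\max\{F_i(x)+F_j(y):x,y\ge0,\ x+y=c(e)\}.$$

**Lemma 4.2.** $\ \delta A\le\sum_eq_0(e)M(e)$.

*Proof.* Let $\gamma=(\sqrt2-1)/2$. Then $4\gamma(1+\gamma)=1$, so $(1+\gamma)X^2-XY+\gamma Y^2$ is a perfect square. Hence
$$X(Y-X)^+\le\gamma(X^2+Y^2)\qquad\text{for }X,Y\ge0.\tag{6}$$

Put $\pi_t(e)=F_i(u_t(i))+F_j(u_t(j))$. Since $F_v(0)=0$, (D1) and (3) give
$$(1-\rho)A\le\sum_v\int_0^HF_v(u_t(v))\,(z_t[v]-\lambda[v])\,dt=\sum_e\int_0^H\pi_t(e)\,(z_t(e)-\lambda(e))\,dt.\tag{7}$$

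Fix $e=(i,j)$ and a pair $(x,y)$ attaining $M(e)$. Let $\Delta_t=M(e)-\pi_t(e)$ and
$$B=\{t\in[0,H]:u_t(i)+u_t(j)\ge c(e)\}.$$
The term of $e$ in (7) satisfies
$$\begin{aligned}\int_0^H\pi_t(e)(z_t(e)-\lambda(e))\,dt&=M(e)\big(q_0(e)-q_H(e)\big)+\int_0^H\Delta_t\,(\lambda(e)-z_t(e))\,dt\\&\le M(e)q_0(e)+\lambda(e)\int_B\Delta_t\,dt.\end{aligned}\tag{8}$$
Indeed, the integrand vanishes almost everywhere outside $B$ by (D3). On $B$, either $z_t(e)=0$, or the two prices sum to $c(e)$ by (D2), in which case $\Delta_t\ge0$.

Let $B_1$ be the set of $t\in B$ with $u_t(i)\ge x$. For $t\in B_1$, put $h_t=\min(u_t(i)-x,\,y)$. Then $u_t(i)\ge x+h_t$ and $u_t(j)\ge y-h_t$. As $F_i$ and $F_j$ are nondecreasing,
$$\Delta_t\le F_i(x)-F_i(x+h_t)+F_j(y)-F_j(y-h_t)\le\int_0^{h_t}\big(T_j(y-\theta)-T_i(x+\theta)\big)^+d\theta .$$
The set of $t\in B_1$ with $h_t>\theta$ has measure at most $T_i(x+\theta)$. Fubini's theorem and (6) now give
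$$\int_{B_1}\Delta_t\,dt\le\int_0^yT_i(x+\theta)\big(T_j(y-\theta)-T_i(x+\theta)\big)^+d\theta\le\gamma\Big(\int_x^{x+y}T_i^2+\int_0^yT_j^2\Big).$$
On $B\setminus B_1$ we have $u_t(j)\ge y$, and the symmetric argument gives
$$\int_{B\setminus B_1}\Delta_t\,dt\le\gamma\Big(\int_y^{x+y}T_j^2+\int_0^xT_i^2\Big).$$
Adding the two bounds shows that $\int_B\Delta_t\,dt\le\gamma(A_i+A_j)$.

Substituting into (8) and then (7) yields $(1-\rho)A\le\sum_eq_0(e)M(e)+\gamma\rho A$. The lemma follows because $1+\gamma=1/\rho_*$. ∎

**Lemma 4.3.** Let $z'$ be admissible, with trajectory $q'$. Let $a\ge1$, and let $x_{e,v}\ge0$ be given for each $e\ni v$. Then
$$\sum_v\sum_{e\ni v}q_0(e)F_v(x_{e,v})\le a\sum_v\sum_{e\ni v}x_{e,v}\int_0^Hq'_t(e)\,dt+\frac{A}{2a}.$$

*Proof.* Let $\bar q_t(e)=\big(q_0(e)-\int_0^tz'_s(e)\,ds\big)^+$ be the initial fluid still present under $z'$, and let $\bar z_t=-\frac{d}{dt}\bar q_t$. Then $\bar q_t\le q'_t$ and $0\le\bar z_t\le z'_t$ almost everywhere. Moreover,
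$$q_0(e)=\int_0^H\bar z_t(e)\,dt+\bar q_H(e),\qquad\int_0^H\bar q_t(e)\,dt=\int_0^Ht\,\bar z_t(e)\,dt+H\bar q_H(e).$$

Let $G_v(t)=\int_0^\infty(T_v(\theta)-at)^+d\theta$. Then $F_v(x)\le atx+G_v(t)$ for all $t\ge0$, and also $F_v(x)\le aHx$. Therefore
$$q_0(e)F_v(x)\le ax\int_0^H\bar q_t(e)\,dt+\int_0^H\bar z_t(e)G_v(t)\,dt .$$
Take $x=x_{e,v}$ and sum, using $\bar z_t[v]\le1$ and $\int_0^\infty G_v(t)\,dt=A_v/(2a)$. ∎

We can now prove the theorem. Apply Lemma 4.3 with $a=1$ and $x_{e,v}=c(e)$. Each queue has two ports, so Lemma 4.1 gives
$$C_H(z)\le2C_H(z')+\rho A .$$
Next, apply Lemma 4.3 with $a=1/\delta$ and with $(x_{e,i},x_{e,j})$ attaining $M(e)$. Lemma 4.2 gives $\delta A\le C_H(z')/\delta+\delta A/2$, that is,
$$A\le2C_H(z')/\delta^2 .$$
These two inequalities prove the first claim. The second follows from (1) and $\delta^2\le\delta\le1-\rho$. ∎

### 4.4 Proof of Theorem 3.3

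We arrange the ports in levels. A busy level starves the queues that lead to the next level, and that level then stays busy for longer.

**Parameters.** Fix $b\in(1/2,1)$, a rational $r>1$ with $b+1/r<1$, and an integer $K\ge1$. Set
$$\rho_0=b\Big(1+\frac1r\Big),\qquad\Gamma=\frac b{1-b}>1,\qquad g=\frac{\Gamma}{\sqrt r},\qquad x_k=r^{k/2}.$$
Let $D_{-1}=D_0=t_0=0$, and for $s=1,\dots,K$ define
$$(1-b)D_s=bD_{s-1}+x_s,\qquad d_s=D_s-D_{s-2},\qquad t_s=t_{s-1}+d_s.$$
Since $D_s\ge\Gamma D_{s-1}$, solving the recursion gives
$$d_s\ge(1-\Gamma^{-2})D_s>0,\qquad(1-b)D_s=x_sS_s,\qquad\text{where }S_s=\sum_{l=0}^{s-1}g^l.\tag{9}$$

**Main queues.** Choose $N$ so that $N_k=Nr^{-k}$ is a positive integer for $0\le k\le K$. Level $L_k$ consists of $N_k$ *main ports*, which are inputs for even $k$ and outputs for odd $k$.

For $1\le k\le K$, let $E_k$ be the set of all queues between $L_{k-1}$ and $L_k$. Each queue in $E_k$ has arrival rate $b/N_{k-1}$, initial content $x_k/N_{k-1}$ and cost $c_k$, where $2\ge c_1>\dots>c_K\ge1$. Thus $E_k$ brings load $b$ to each port of $L_k$ and load $b/r$ to each port of $L_{k-1}$.

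**Auxiliary queues.** These serve only to make the result independent of tie-breaking. Let $\alpha_1=1-b-1/r$ and $\alpha_2=b$. For each main port $v$ and each $\ell\in\{1,2\}$, attach to $v$ a path of three queues $e_1,e_2,e_3$, in this order, using three new ports.

- Queue $e_m$ has cost $m(3-\ell)\eta$, for a small $\eta>0$.
- Queues $e_1$ and $e_2$ have no arrivals and initial content $t_K+1$, so they are nonempty on $[0,t_K]$.
- Queue $e_3$ is initially empty and has arrival rate $\alpha_\ell$.

All remaining queues are empty, have no arrivals and have cost $1$. Unused ports may be added freely. The load is at most $\rho_0$, and at most $7Nr/(r-1)$ ports are used.

Only finitely many polytopes occur as feasible sets of $(P_q)$. We can therefore take $\eta$ so small that, for every $q$, each optimal solution first maximizes the main-queue part of the objective and, subject to this, the auxiliary part.

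**The trajectory.** Call $[t_{s-1},t_s)$ *stage $s$*. An index $k\le K$ is *active* in stage $s$ if $k\ge s$ and $k\equiv s\pmod 2$. Define continuous functions $y_k$ by $y_k(0)=x_k$ and, during stage $s$,
$$\dot y_k=\begin{cases}0&\text{if }k<s,\\-(1-b)&\text{if }k\text{ is active},\\ b&\text{otherwise.}\end{cases}$$
If $k$ is active in stage $s$, then up to time $t_s$ it has been active for total time $D_s$ and inactive for total time $D_{s-1}$. Hence
$$y_k(t_s)=x_k-(1-b)D_s+bD_{s-1}=x_k-x_s .$$
It follows that throughout stage $s$ we have $y_k=0$ for $k<s$ and $y_k>0$ for $k\ge s$.

Call a state *regular at time $t$* if all queues $e_3$ are empty and, for each $k$, the queues of $E_k$ hold a total of $y_k(t)$ at each port of $L_k$ and $y_k(t)/r$ at each port of $L_{k-1}$.

**Lemma 4.4.** Under every greedy policy, $q_t$ is regular at time $t$ for all $t\in[0,t_K]$.

*Proof.* Let $q$ be regular at a time in stage $s$. We show that every optimal solution of $(P_q)$ has the following properties.

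- **(R1)** For $k<s$, each queue of $E_k$ is served at its arrival rate.
- **(R2)** For active $k$, $E_k$ is served at total rate $1$ at each port of $L_k$, and $E_{k+1}$ is not served.
- **(R3)** For active $k$, $E_k$ is served at total rate $1/r$ at each port of $L_{k-1}$.
- **(R4)** Each queue $e_3$ is served at its arrival rate.

Here $E_{K+1}=\emptyset$.

Consider first the main part of the objective. For $k<s$ the queues of $E_k$ are empty, so their contribution is largest exactly under (R1). For active $k$, every queue of $E_k\cup E_{k+1}$ uses a port of $L_k$. Their contribution is thus at most $c_kN_k$, with equality exactly under (R2), because the costs $c_k$ strictly decrease.

Let $\hat z$ equal $\lambda$ on $E_k$ for $k<s$, equal $q/y_k$ on $E_k$ for active $k$, and vanish elsewhere. By regularity it satisfies (R1)–(R3), and it is feasible because $b+1/r<1$. So all the bounds above are attained together, and the main part is maximized exactly when (R1) and (R2) hold.

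Now consider the auxiliary part. If queue $e_1$ of a path is served at rate $\varphi$, the unique best rates for $e_3$ and $e_2$ are $\alpha_\ell$ and $1-\max(\varphi,\alpha_\ell)$. This gives (R4). The path then contributes a constant plus
$$(3-\ell)\eta\,\big(\varphi-2\max(\varphi,\alpha_\ell)\big).$$
Let $\Psi(\sigma)$ be the best total contribution of the two paths at a main port that has capacity $\sigma$ left for them. Then $\Psi$ is concave and piecewise linear, with slopes $2\eta,\eta,0$ and kinks at $\alpha_1$ and $\alpha_1+\alpha_2$.

Conditions (R1) and (R2) determine $\sigma$ at every main port, except in the levels $L_{k-1}$ with $k$ active. In such a level they determine the mean of $\sigma$. This mean is $1-b-1/r=\alpha_1$ if $k=s\ge2$, and $1-1/r=\alpha_1+\alpha_2$ otherwise. In both cases it is a kink of $\Psi$. Jensen's inequality for the sum of $\Psi$ over the level is therefore strict unless all its ports have the same $\sigma$. The rates $\hat z$ achieve equality in all these levels at once, so every optimal solution satisfies (R3).

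Finally, $q_0$ is regular at time $0$, and regularity is preserved under limits in $t$. Suppose that $q_t$ is regular at a time $t<t_K$. By Proposition 2.2(ii), the average rates on $[t,t+h]$ satisfy (R1)–(R4) for all small $h$. These rates change the totals of $E_k$ at the ports of $L_k$ and $L_{k-1}$ by exactly $h\dot y_k$ and $h\dot y_k/r$, so $q_{t+h}$ is regular at time $t+h$. The lemma follows. ∎

**Costs.** In stage $s$, the content of $E_s$ falls linearly from $N_s(1-b)d_s$ to zero. By (9) and $N_sx_s^2=N$, every greedy policy has
$$C_{t_K}\ge\sum_{s=1}^K\frac{N_s(1-b)d_s^2}2\ge\frac{N(1-\Gamma^{-2})^2}{2(1-b)}\sum_{s=1}^KS_s^2 .$$

For comparison, serve every queue at its arrival rate, and give each nonempty queue of $E_k$ the additional rate $(1-\rho_0)/(2N_{k-1})$. This is feasible. It empties $E_k$ at time $2x_k/(1-\rho_0)$, at a cost of at most $2N/(1-\rho_0)$. Afterwards, drain the auxiliary queues, whose total cost tends to zero with $\eta$. For small $\eta$ we obtain $J_0^*\le3KN/(1-\rho_0)$.

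By Proposition 2.2(iv), a scaled copy of the instance has gap
$$\frac{(1-\rho_0)(1-\Gamma^{-2})^2}{7(1-b)}\cdot\frac1K\sum_{s=1}^KS_s^2.\tag{10}$$

**Part (i).** Take $b=1/\sqrt2$. Then $\Gamma=1+\sqrt2$, $b(1+\Gamma^{-2})=\rho_*$ and $b+\Gamma^{-2}<1$. If $\rho\le b$, then $\delta>1/7$, so the claimed gap is less than $1$ and any instance of load at most $\rho$ will do.

Otherwise, define $r_0>\Gamma^2$ by $b(1+1/r_0)=\rho$. Then
$$1-\Gamma^2/r_0=(\Gamma^2+1)\delta<7\delta .$$
Choose a rational $r\ge r_0$ so close to $r_0$ that $0<1-g\le1-g^2<7\delta$. The load is at most $\rho_0\le\rho$. The first factor in (10) exceeds $0.057$. As $K\to\infty$, the second tends to $(1-g)^{-2}>1/(49\delta^2)$. Since $0.057/49>1/1000$, a large $K$ proves the claim.

**Part (ii).** Keep $b=1/\sqrt2$. Choose a rational $r=p/p'<\Gamma^2$, with $p,p'$ positive integers, so close to $\Gamma^2$ that $\rho_0\le\rho$ and $b+1/r<1$. Now $g>1$.

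Given $n$, take $N=p^K$, with $K$ the largest integer such that $7p^Kr/(r-1)\le n$. The gap (10) is at least a positive constant times $g^{2K}/K$. For large $n$ this exceeds $n^\omega$, for any fixed $\omega<2\ln g/\ln p$.

For the last assertion, take instead a large integer $r$, with $p=r$ and $b=1-2/r$. Then $\rho_0<1$, so this choice is available for all $\rho$ close enough to $1$. Moreover $g^2=(r/2-1)^2/r$, and hence $2\ln g/\ln r\to1$ as $r\to\infty$. ∎

### 4.5 Proof of Theorem 3.5

(i) The rates $\lambda+(1-\rho)s$ lie in $\mathbb S$, and empty queues stay empty. Hence Step 1 is executed at most $n^2$ times. The trajectory is $q_t=q^\circ_{(1-\rho)t}$, where $q^\circ$ is the trajectory of a greedy policy for the same instance without arrivals.

Let $z'$ be admissible for the original instance. The process $\bar q\le q'$ from the proof of Lemma 4.3 is an admissible trajectory for the instance without arrivals. Theorem 3.2 at load $0$ gives
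$$\int_0^Hc\cdot q_t\,dt\le\frac1{1-\rho}\int_0^Hc\cdot q^\circ_t\,dt\le\frac2{1-\rho}\int_0^Hc\cdot\bar q_t\,dt\le\frac{2}{1-\rho}\,C_H(z').$$
The claim follows from (1).

(ii) Let $\xi=(1-\rho)^{1/3}$. Take $\lambda(1,2)=1-\xi$, $\lambda(1,1)=\xi-\xi^3$ and $q_0(2,2)=1$, with all other entries zero. Let $c(2,2)=1/\xi$, and let the other costs be $1$.

Serving all arrivals at once and draining $(2,2)$ at rate $\xi$ shows that $J^*_\beta\le1/(2\xi^2)$ for all $\beta$. Alternatively, drain $(2,2)$ at rate $1$ while keeping $(1,1)$ empty, and serve at rates $\lambda$ after time $1$. Then $q_t(1,2)\le1$ for all $t$, so at discount rate $\beta=\xi$ we have $J^*_\xi\le3/(2\xi)$.

Now take any admissible policy, and let $t'=1/(2\xi)$. Suppose that $q_{t'}(2,2)\ge1/4$. This queue is nonincreasing, so $J_\xi\ge e^{-1/2}/(8\xi^2)$, and
$$J_\xi/J^*_\xi\ge e^{-1/2}/(12\xi)>1/(20\xi).$$

Suppose instead that $q_{t'}(2,2)<1/4$. The backlog at output $2$ falls at rate at most $\xi$, so $q_{t'}(1,2)\ge1/4$. The backlog at input $1$ falls at rate at most $\xi^3$, so $J_0\ge1/(32\xi^3)$. By monotone convergence,
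$$\liminf_{\beta\downarrow0}J_\beta/J^*_\beta\ge1/(16\xi).\qquad∎$$

### 4.6 Proof of Proposition 3.6

If some component of $\mathbb G$ is not a star, it contains a path of three queues. After relabeling the ports, these are $(1,1)$, $(1,2)$ and $(2,2)$, and the instance of Section 4.2 applies.

Conversely, suppose that every component is a star. We use the usual argument for the $c\mu$-rule. Fix a star and $\theta\ge0$, and let $W_t(\theta)$ be the total content of its queues with cost above $\theta$. Whenever $W_t(\theta)>0$, every optimal solution of $(P_{q_t})$ gives these queues the full capacity of the center. Otherwise, idle or less valuable capacity could be moved to a nonempty one of them.

Thus $W_t(\theta)$ falls at the largest possible rate until it reaches zero, and then stays there. A greedy policy therefore minimizes each $W_t(\theta)$ at every time. Since $c\cdot q_t$ is the sum over the stars of $\int_0^\infty W_t(\theta)\,d\theta$, the policy is optimal. ∎

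## 5 Numerical Examples

The experiments in [11] compare flow maximization with max-weight scheduling and the $c\mu$-rule, and so do not measure its distance from the optimum. The following values come from closed-form expressions, with $\beta=0$.

In the instance of Section 4.2, take $\rho=0.9$ and $\xi=0.1$. By (2), flow maximization costs at least $1.7875$, whereas the comparison policy costs $1$.

Optimality can also fail without arrivals. Place one unit of fluid in each of the queues $(1,1),(2,1),(2,2),(3,2)$, with costs $1.1,\ 1,\ 1,\ 1.1$. Flow maximization first serves $(1,1)$ and $(3,2)$. The other two queues then compete for input $2$, and the total cost is $5.1$. Serving $\{(1,1),(2,2)\}$ and then $\{(2,1),(3,2)\}$ costs $4.2$.

## 6 Conclusions

Flow maximization is not an optimal control for the fluid input-queued switch. Its worst-case cost ratio over all switch sizes is $\Theta((\rho_*-\rho)^{-2})$ below the load $\rho_*=2\sqrt2-2$, and it is unbounded from that load on. Reserving capacity for arrivals gives the ratio $2/(1-\rho)$ at every load.

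Two questions remain open. One is the exact growth in $n$ of the worst-case ratio for $\rho\ge\rho_*$. The other is the best guarantee that one policy can give for all discount rates, whose order lies between $(1-\rho)^{-1/3}$ and $(1-\rho)^{-1}$.
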